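# TailMI: a Polynomial-Time Approach to the p-Value Adjustment in Clustering Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting a clustering comparison for chance means locating the observed score in its null distribution. The Adjusted and Standardized Mutual Information use two moments of that distribution, whereas the p-value uses its tail. However, the p-values of well-matched clusterings are exponentially small, which puts them beyond the reach of direct sampling and normal approximation. We propose TailMI, a deterministic polynomial-time approximation scheme for the log p-value per data point, with an arbitrarily small tolerance in the threshold. It needs no assumption on the number or sizes of the clusters, always returns a valid p-value, and also covers Fisher's exact test on tables of any shape. It rests on a large deviation theorem: when no cluster holds a constant fraction of the data, the tail exponent is the value of one explicit convex program. We also prove that a fully polynomial scheme would imply P = NP.

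## Introduction

The *mutual information* of two clusterings is a standard score for validating a solution against a reference, choosing among candidate solutions, and ranking categorical features. Its raw value is hard to interpret, because unrelated clusterings share information by coincidence. The *Adjusted Mutual Information* (AMI) therefore subtracts the mean under random permutations (Vinh, Epps, and Bailey 2010). The *Standardized Mutual Information* (SMI) also divides by the standard deviation (Romano et al. 2014). Both are costly to evaluate, and FastAMI (Klede et al. 2023a) brought them to larger datasets through Monte Carlo estimation.

These two moments stand in for a more direct question. How likely is it that random clusterings of $N$ points, with the given cluster sizes, share at least $t$ nats? We denote this probability by $p(t)$. Klede et al. (2023b) proposed adjusting by the p-value itself and developed the idea for the Rand index. In statistics, $p(t)$ is the p-value of the exact conditional likelihood ratio test of independence.

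However, the tools that work for moments fail in the tail. Direct sampling needs about $1/p(t)$ tables, and the moments can be badly misleading:

- Compare a clustering consisting of one cluster of size $N/2$ and $N/2$ singletons with itself. The p-value is $1/\binom N{N/2}\approx2^{-N}$.
- Compare a clustering into pairs with itself. The p-value is $1/(N-1)!!\approx N^{-N/2}$. The number of pairs reproduced by chance has mean and variance tending to $1/2$, so a Gaussian tail applied to the SMI predicts roughly $e^{-N^2/4}$.

The AMI equals one in both cases.

With TailMI, we approximate the exponent for all cluster sizes. For every fixed $\varepsilon>0$, it returns in polynomial time a number $\hat p$ with
$$p(t)\;\le\;\hat p\;\le\;e^{\varepsilon N}\,p(t-\varepsilon)^{1-\varepsilon}\tag{1}$$
(Theorem 2). Thus $-\frac1N\log p$ is obtained to absolute or relative precision $O(\varepsilon)$, with a tolerance of $\varepsilon$ nats in the threshold. To our knowledge, this is the first polynomial-time guarantee of this kind when both numbers of clusters are unrestricted.

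The main step is Theorem 1. If the largest cluster has size $o(N)$, then the exponent is given by a convex program with no tuning parameters. The same program covers sparse tables, dense tables, and tables that mix all scales.

Both the tolerance and the superpolynomial dependence on $1/\varepsilon$ are necessary unless P = NP. In fact, the p-value of a given pair of clusterings is NP-hard to approximate within a factor $\exp(N^{1-\alpha})$, for every $\alpha>0$ (Theorem 3).

Our results are theoretical. The degree of the polynomial in Theorem 2 grows quickly with $1/\varepsilon$, and (1) does not resolve p-values larger than $e^{-\varepsilon N}$.

## Background and Related Work

Let $u,v$ be clusterings of $N$ points with cluster sizes $A=(a_i)$ and $B=(b_j)$. Their contingency table $y$ lists the overlaps $y_{ij}$, which we call *cells*. We refer to the clusters as rows and columns, and we ignore empty ones. Logarithms are natural, $H$ denotes entropy, and $\mathrm{KL}$ denotes relative entropy.

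In the *random permutation model*, a uniformly random bijection matches the points of $u$ with those of $v$. A table then has probability
$$P_{A,B}(y)=\frac{\prod_ia_i!\,\prod_jb_j!}{N!\,\prod_{ij}y_{ij}!}.\tag{2}$$

We treat two statistics at once. Let $\varphi(n)$ be either $n\log n$ or $\log n!$, and put
$$\Phi(y)=\sum_{ij}\varphi(y_{ij}),\qquad I(y)=\frac1N\Big(\Phi(y)-\sum_i\varphi(a_i)-\sum_j\varphi(b_j)+\varphi(N)\Big).$$
With the first choice, $I$ is the mutual information. With the second, $I=-\frac1N\log P_{A,B}(y)$ is the statistic of Fisher's exact test (Freeman and Halton 1951). Both choices satisfy $\varphi(0)=\varphi(1)=0$ and
$$0\le\varphi(n)-\sum_k\varphi(n_k)\le\sum_kn_k\log\frac n{n_k}\qquad\text{if } n=\sum_kn_k,\tag{3}$$
$$n\log\frac ne\le\varphi(n)\le n\log n,\qquad0\le\varphi(n)-\varphi(n-1)\le\log(en).\tag{4}$$
For fixed cluster sizes, $NI$ and $\Phi$ differ by a constant. We therefore study the nondecreasing function
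$$L(\tau)=L_{A,B}(\tau)=-\log P_{A,B}\{\Phi\ge\tau\}\in[0,\infty].$$

Exact values of $L$ are computed by enumeration, network, and branch-and-bound methods (Mehta and Patel 1983; Agresti 1992; Bejerano, Friedman, and Tishby 2004; and recently arXiv:2612.32871). By Theorem 3, no exact method runs in polynomial time on all inputs unless P = NP. Small permutation p-values have also been estimated by multilevel splitting (Golikov et al. 2026).

For a fixed number of cells, tail exponents follow from the method of types (Hoeffding 1965). That argument neglects the number of tables, which is no longer permissible when the table has order $N$ cells or more. At the sparse end, Bordenave and Caputo (2015) prove large deviation principles for the neighborhood distribution of random graphs with given bounded degrees. Comparing a constrained table with a matrix of independent entries is the idea of the maximum entropy method (Barvinok and Hartigan 2010). Duan, Lyu, and Powell (2026) develop such a comparison for Poisson tables.

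The largest $\tau$ with $L(\tau)<\infty$ is determined by a *minimum-entropy coupling*, which is strongly NP-hard to find (Kovačević, Stanojević, and Šenk 2015). Compton (2025) gave an additive approximation scheme for it, and Liu et al. (2026) gave an efficient scheme for the analogous problem for the Rand distance. These are the closest algorithmic results. They locate the endpoint of the null distribution, whereas (1) both locates the endpoint and estimates the probability at every threshold below it.

From packing and scheduling we borrow configuration relaxations (Gilmore and Gomory 1961), their flow formulation (Valério de Carvalho 1999), and the separation of big and small items (Hochbaum and Shmoys 1987).

## Method

We first define the convex program and show that $L$ is stable under small changes of the cluster sizes. We then prove that the program is accurate when there are no giant clusters. Finally, we remove giant clusters by dynamic programming.

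### Convex Estimate of the Log p-Value

Let $q_{ij}$ be a probability distribution on $\{0,\dots,\min(a_i,b_j)\}$ for each position $(i,j)$. We call $q=(q_{ij})$ *admissible* if, for each row $i$, there is a random integer partition $\lambda_i$ of $a_i$ with
$$\mathrm E\,\#\{\text{parts of }\lambda_i\text{ equal to }n\}=\sum_jq_{ij}(n)\qquad\text{for all }n\ge1,$$
and the same holds for each column. In particular, the expected row and column sums under $q$ are $A$ and $B$. Define
$$D(q)=\sum_{ij}\mathrm{KL}\big(q_{ij}\,\big\|\,\mathrm{Poi}(a_ib_j/N)\big),$$
$$J(\tau)=\min\Big\{D(q):\ q\text{ admissible},\ \sum_{i,j,n}q_{ij}(n)\varphi(n)\ge\tau\Big\},\tag{5}$$
with $J=\infty$ if no $q$ is feasible. For $N=0$ we have $J=L$.

We write $\Pi$ for the product of the Poisson laws in $D$. Their means form a rank-one matrix, so $\Pi$ conditioned on any margins $A',B'$ equals $P_{A',B'}$.

**Lemma 1.** *Given $A,B$ and rational $\tau$, a value $\hat J$ with $J(\tau-1)-1\le\hat J\le J(\tau)$ can be computed in polynomial time.*

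*Proof.* Consider the graph on $\{0,\dots,a\}$ with an arc $x\to x'$ whenever $x<x'$. A partition of $a$ is the list of arc lengths on a path from $0$ to $a$. By path decomposition, the possible expected part counts are exactly the total flows on arcs of each length, over all unit flows from $0$ to $a$. Admissibility is therefore a linear system of polynomial size.

Replace $x\log x$ in the objective by the maximum of its tangents at the positive multiples of $h=1/\mathrm{poly}(N)$ in $[0,1]$. This underestimates it by at most $h$. Round the objective coefficients down and the values of $\varphi$ up, to inverse polynomial precision. The resulting linear program gives $\hat J$. ∎

### Changing the Cluster Sizes

The next two lemmas let us pay for errors in the margins with a shift of the threshold, at no cost in probability. They apply equally to columns.

**Lemma 2.** *Let $z$ be a nonnegative integer matrix with row sums $A'$ and column sums $A$, and let $h(z)=\sum_{kl}z_{kl}\log(a'_k/z_{kl})$. Then*
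$$L_{A,B}(\tau-h(z))\le L_{A',B}(\tau).$$
*In particular, merging clusters never increases $L$.*

*Proof.* Fix clusterings $u',u$ with table $z$, and let $u\wedge u'$ be their common refinement. For every clustering $v$, (3) gives
$$\Phi(u,v)\ge\Phi(u\wedge u',v)\ge\Phi(u',v)-NH(u\mid u',v).$$
Moreover, $NH(u\mid u',v)\le NH(u\mid u')=h(z)$. Now let $v$ be randomly permuted. ∎

From here on, $s$ ranges over the powers of two $1,2,4,\dots$, which we call *scales*.

**Lemma 3.** *Let $x,x'$ be nonnegative integer vectors with the same sum. Let $s_k\ge x_k$ be scales with $\sum_ks_k\le4M$, and put $e_k=(x'_k-x_k)^+$. Suppose that the discrepancy*
$$\Delta(x,x')=\sum_k\frac{e_k^2}{s_k}+\sum_s\Big|\sum_{k:\,s_k\le s}(x'_k-x_k)\Big|\tag{6}$$
*is at most $\eta M$, where $\eta\le1$. Then $L_{x,B}(\tau-6\eta^{1/4}M)\le L_{x',B}(\tau)$.*

*Proof.* Put $z_{kk}=\min(x_k,x'_k)$. Sort the indices with an excess and those with a deficit by increasing scale. Send excesses to deficits greedily in this order, by the northwest corner rule. This defines the off-diagonal entries. By Cauchy–Schwarz, their sum is $F=\sum_ke_k\le2\sqrt\eta M$.

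The diagonal contributes at most $F$ to $h(z)$. Off the diagonal, put $m_{kl}=\min(s_k,s_l)$ and write
$$\log\frac{x'_k}{z_{kl}}=\log\frac{x'_k}{s_k}+\log\frac{s_k}{m_{kl}}+\log\frac{m_{kl}}{z_{kl}}.$$

Since $x'_k\le s_k+e_k$, the first term contributes at most $\sum_ke_k^2/s_k$. The amount sent from scales above $s$ to scales at most $s$ is bounded by the inner absolute value in (6). Hence the second term contributes at most the second sum in (6).

The positive off-diagonal entries form a forest, so each can be charged to a different endpoint. Their values $m_{kl}$ therefore sum to at most $4M$. Using $\log r\le\sqrt r$ and Cauchy–Schwarz, the third term contributes at most $\sqrt{4MF}$.

Altogether $h(z)\le(2\sqrt\eta+\eta+\sqrt8\,\eta^{1/4})M\le6\eta^{1/4}M$, and Lemma 2 applies. ∎

### The Cost of Big Overlaps

In this subsection and the next, $M\ge N\ge1$ and every cluster has size at most $\gamma M$. In particular, $M\ge1/\gamma$. We fix a small $\delta$ such that $1/\delta$ is a power of two. The symbol $o(1)$ refers to $\gamma\to0$ with $\delta$ fixed, uniformly in all other quantities. Constants in $O(\cdot)$ are absolute.

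The scale $s_i$ of row $i$ is defined by $a_i\le s_i<2a_i$. We use three terms, each defined in the same way for columns:

- A cell of size $n$ is *big* for row $i$ if $n>\delta s_i$.
- It is *rigid* for row $i$ if it is big and $n\ge2$.
- Row $i$ is *tiny* if $\delta s_i<1$.

A tiny row has $a_i\le1/(2\delta)$, and all its nonzero cells are big. Any other row has $a_i>1/(2\delta)$, and all its big cells are rigid.

Let $m_i$ be the expected total size of the rigid cells of row $i$ under $q$. Let $m(q)$ be the sum of these quantities over all rows and all columns.

**Lemma 4.** *Every admissible $q$ satisfies $m(q)\le o(1)\,(D(q)+M)$.*

*Proof.* If $N\le\sqrt\gamma M$, use $m(q)\le2N$. Otherwise $\beta_j=b_j/N\le\sqrt\gamma$ for all $j$. Put $\theta=\log(\delta\gamma^{-1/4})-1$, which tends to infinity.

A value $n>\delta a_i$ has Poisson probability at most $(ea_i\beta_j/n)^n\le(e\beta_j/\delta)^n$. For small $\gamma$ and $X\sim\mathrm{Poi}(a_i\beta_j)$, it follows that
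$$\log\mathrm E\exp\big(\theta X\mathbf 1\{X\text{ rigid for row }i\}\big)\le\sum_{n\ge2}(\gamma^{-1/4}\beta_j)^n\le2\gamma^{-1/2}\beta_j^2\le2\beta_j.$$
Apply the inequality $\mathrm E_qf\le\mathrm{KL}(q\|\pi)+\log\mathrm E_\pi e^f$ at every position. Summing gives $\theta\sum_im_i\le D(q)+2N$. The same holds for columns. ∎

We can thus afford an error of any constant per point in rigid cells.

### Accuracy of the Convex Estimate

**Theorem 1.** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. If $M\ge N$ and all cluster sizes are at most $\gamma M$, then for every $\tau$,*
$$J(\tau)\le(1+\varepsilon)L(\tau)+\varepsilon M,\tag{7}$$
$$L(\tau-\varepsilon M)\le(1+\varepsilon)J(\tau)+\varepsilon M.\tag{8}$$

The main case is $M=N$. Larger $M$ will be needed for subtables.

*Proof of (7).* Assume $L(\tau)<\infty$. Let $Q$ be $P_{A,B}$ conditioned on $\Phi\ge\tau$, and let $q_{ij}$ be its cell marginals. Then $q$ is feasible in (5), with the rows and columns of the random table as the partitions. Write $\bar Q=\bigotimes_{ij}q_{ij}$.

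Let $g(n)=n^ne^{-n}/n!$ and $\kappa(n)=-\log g(n)$. Then $\kappa(0)=0$, and $0\le\kappa(n)\le1+\frac12\log n\le\sqrt n$ for $n\ge1$. On tables with margins $A,B$, the ratio $P_{A,B}/\Pi$ equals $g(N)/(\prod_ig(a_i)\prod_jg(b_j))$. Hence
$$D(q)+\mathrm{KL}(Q\|\bar Q)=\mathrm{KL}(Q\|\Pi)\le L(\tau)+\sum_i\kappa(a_i)+\sum_j\kappa(b_j).\tag{9}$$

Call a tiny row *common* if at least $\sqrt\gamma M$ rows have its size, and likewise for columns. Clusters that are not tiny contribute at most $2\sqrt{2\delta}\,N$ to the two sums in (9). Tiny clusters that are not common contribute $o(M)$. We show that $\mathrm{KL}(Q\|\bar Q)$ cancels the contribution of the common clusters.

Let the common rows of each size form one group, and let every other row form its own group. Group the columns in the same way. By symmetry, $q_{ij}$ is constant on each block $\alpha\times\beta$ formed by a row group and a column group.

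Let $V$ record the positions and values of all cells of size at least two, together with the number $k_{\alpha\beta}$ of ones in each block. Let $\pi(V)$ be the probability under $\bar Q$, given $V$, that the margins are $A,B$. The chain rule gives
$$\mathrm{KL}(Q\|\bar Q)\ge\mathrm E_Q\log\frac1{\pi(V)}.$$

Fix a value of $V$ that occurs under $Q$. Under $\bar Q$, the ones in each block form a uniformly random subset of the free positions, independently across blocks. We compare this with dropping the $k_{\alpha\beta}$ ones independently and uniformly into the whole block.

For a $1\times1$ block, the two experiments agree. If $\alpha$ is a common group, a table with margins $A,B$ has at most $|\beta|\gamma M\le\sqrt\gamma|\alpha||\beta|$ nonzero cells in the block. The same bound holds if $\beta$ is common. So any placement of all the ones is at most $(1-\sqrt\gamma)^{-N}=e^{o(M)}$ times as likely in the first experiment as in the second.

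In the second experiment, the row and column coordinates are independent. Let $d_i$ be the number of ones that row $i$ needs to reach the sum $a_i$, and let $k=\sum_{i\in\alpha}d_i$. Group $\alpha$ receives the right counts with probability
$$\frac{k!}{|\alpha|^k\prod_{i\in\alpha}d_i!}=\frac{\prod_{i\in\alpha}\Pr\{\mathrm{Poi}(k/|\alpha|)=d_i\}}{g(k)}\le\frac{\prod_{i\in\alpha}g(d_i)}{g(k)}.$$
There are at most $1/\delta$ common groups, and $\kappa(k)\le\sqrt M=o(M)$. With $d'_j$ defined analogously for columns,
$$\log\frac1{\pi(V)}\ge\sum_{i\text{ common}}\kappa(d_i)+\sum_{j\text{ common}}\kappa(d'_j)-o(M).$$

A tiny row has $\kappa(a_i)\le1/\delta$, and $d_i=a_i$ unless the row contains a rigid cell. Substituting in (9) yields
$$D(q)\le L(\tau)+3\sqrt\delta M+m(q)/\delta+o(M).$$
Since $J(\tau)\le D(q)<\infty$, Lemma 4 gives (7) when we choose first $\delta$ and then $\gamma$ small enough. ∎

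*Proof of (8).* Assume $J(\tau)<\infty$, and let $q$ be optimal. Draw independent cells $Y_{ij}\sim q_{ij}$, and let $N'$ be their total. The margins of $Y$ can be far from $A,B$. We repair them in Steps 1 and 2, and bound the cost of the repair in Steps 3 and 4.

We use two facts repeatedly. A sum of entries that are each bounded by $s$ has variance at most $s$ times its mean, and hence at most $sN$. Also,
$$\sum_{s\le2\gamma M}\big(s+\sqrt{sN}\big)=o(M).\tag{10}$$

**Step 1: Cutting and regrouping.** Call row $i$ *calm* if the expected total size of its big cells is at most $\delta a_i$, and *active* otherwise. Tiny rows are active.

We cut the rows of $Y$ into *pieces* without cutting any cell. A calm row is a single piece. In an active row of scale $s$, each big cell is a piece. Its other nonzero cells are collected, in column order, into pieces of size in $(\delta s,2\delta s]$, except for a last piece that may be smaller.

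Consider a scale $s$ with $R_s\ge1$ active rows. Draw their partitions $\lambda_i$ independently of each other and of $Y$. Assign each value $n>\delta s$ to the class $\lceil n/(\delta^2s)\rceil$, so that there are at most $\delta^{-2}$ classes.

By admissibility, the number of big cells of a given class in these rows has the same mean as the number of parts of that class in their partitions. Each partition has at most $1/\delta$ big parts, so both variances are at most $R_s/\delta^2$. Match as many cells to parts as possible within each class. The number $U_s$ of unmatched big cells satisfies
$$\mathrm EU_s\le\delta^{-3}\sqrt{2R_s}.$$

Now empty these rows and refill them. First put each matched cell into the row that owns its part. A cell exceeds its part by at most $\delta^2s$, so the load of row $i$ is then at most $a_i+\delta s$. Next, place the remaining pieces one at a time, each into a row whose load minus $a_i$ is currently smallest.

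Let $X_s$ be the total of $Y$ over these rows minus its mean, so that $\mathrm EX_s^2\le s^2R_s$. Just before each placement, the load of the chosen row exceeds its target by at most $X_s/R_s$. The final excess $e_i=(\text{load}-a_i)^+$ therefore satisfies
$$e_i\le|X_s|/R_s+2\delta s+s\,\mathbf 1\{\text{row }i\text{ received an unmatched big cell}\}.$$
Since $sR_s\le2N$, summing over the active rows of scale $s$ gives
$$\mathrm E\sum_i\frac{e_i^2}s\le3s+12\delta^2sR_s+6\delta^{-3}\sqrt{sN}.$$

Calm rows stay in place. Their sums have variance at most $\sum_j\mathrm EY_{ij}^2\le2\delta s_ia_i$. By (10) and $\sum_ssR_s\le2N$, we obtain for $\delta\le1/4$
$$\mathrm E\sum_{\text{all rows}}\frac{e_i^2}{s_i}\le8\delta M+o(M).\tag{11}$$

Cut and regroup the columns of the same matrix $Y$ in the same way. The table of row pieces against column pieces has exactly the same nonzero cells as $Y$.

**Step 2: Restoring the total.** The *level* of a position of $Y$ is the smaller of its row scale and its column scale. If $N'>N$, delete $N'-N$ points, taking them from the highest levels first. If $N'<N$, add one new row and one new column that meet in a cell of size $N-N'$. Each is a single piece, with target size zero and scale $s_0\in[M,2M)$.

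Let $A^*,B^*$ be the regrouped margins after this step. On each side, the scales sum to at most $4M$. We now bound $\Delta(A,A^*)$.

Deletion does not increase any excess. The new row adds at most $\mathrm E(N'-N)^2/M\le\gamma M$ to (11). For the second sum in (6), note that regrouping preserves the total of each scale.

- Let $s\le2\gamma M$. Points deleted from rows of scale at most $s$ have level at most $s$. The number of deleted points of such levels is at most the amount by which the total on these levels exceeds $N$, and $N$ is at least the mean of that total. The term for $s$ is thus bounded by two fluctuations, each of variance at most $sN$. Its expectation is at most $2\sqrt{sN}$.
- Each of the $O(\log(1/\gamma))$ scales with $2\gamma M<s<s_0$ contributes $(N-N')^+$, which has expectation at most $\sqrt\gamma M$.
- Larger scales contribute zero.

Hence $\mathrm E\Delta(A,A^*)\le9\delta M$ for small $\gamma$, and likewise for the columns.

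To control the statistic, put $\psi(n)=\varphi(n)-n\log M$ and $\Psi(Y)=\sum_{ij}\psi(Y_{ij})$. By (4), $|\psi(n)|\le n\log(eM/n)$ for $1\le n\le M$, and $\psi$ is nonincreasing up to $M/e$. Therefore
$$\mathrm E\Psi(Y)\ge\tau-N\log M,\qquad\operatorname{Var}\Psi(Y)\le N\max_{1\le n\le\gamma M}n\log^2\frac{eM}n=o(M^2).$$

Let $G$ be the event that
$$\Delta(A,A^*),\ \Delta(B,B^*)\le\sqrt\delta M,\qquad|N'-N|\le\delta M,\qquad\Psi(Y)\ge\tau-N\log M-\delta M.$$
By the Markov and Chebyshev inequalities, $\Pr G\ge1-19\sqrt\delta$ for small $\gamma$.

Deleting points does not decrease $\Psi$. On $G$, the new cell changes it by at most $\delta\log(e/\delta)M$. The final table of pieces $Y^*$ has total $N$, so on $G$
$$\Phi(Y^*)=\Psi(Y^*)+N\log M\ge\tau-O(\sqrt\delta)M.\tag{12}$$

**Step 3: The entropy of the repair.** Let $A',B'$ be the margins of the original matrix $Y$. For each value of these margins, fix clusterings with these sizes on two copies of $\{1,\dots,N'\}$. Given $Y$, let $\sigma$ be uniform among the bijections between the copies that produce the table $Y$.

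Conditionally on $A',B'$, the relative entropy of $\sigma$ to the uniform bijection equals that of $Y$ to $P_{A',B'}$. The latter law is a conditional law of $\Pi$, so the chain rule gives
$$\mathrm E\log N'!-H(\sigma\mid A',B')\le D(q).\tag{13}$$

Let $Z$ consist of $A',B'$, the partitions of both copies into pieces, the indicator of $G$, and, on $G$, the sets of deleted points in both copies. Within a cell, the points to delete are chosen by any fixed rule. We bound $H(Z\mid A',B')$ term by term.

- The indicator and the deleted sets contribute at most $\log2+2\delta\log(2e/\delta)M$.
- A calm row contributes nothing.
- Suppose that row $i$ is active and not tiny, with sum $x$. It has at most $1+x/(\delta s_i)$ pieces. Since $\mathrm Ex^2\le2a_i^2$ and $m_i>\delta a_i$, labeling its points by piece costs at most
$$\mathrm E\,x\log\Big(1+\frac x{\delta s_i}\Big)\le\frac{2a_i}\delta\le\frac{2m_i}{\delta^2}.$$
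- Suppose that row $i$ is tiny, with sum $x$. Encode each point that is a piece by itself with a symbol of probability $1-\delta$. Encode every other point by the first point of its piece, giving each of the $x$ possible names probability $\delta/x$. Conditionally on any one cell, the mean of $x$ is at most $2a_i\le1/\delta$. By Jensen's inequality, the expected code length is at most $2\delta a_i+2m_i\log(1/\delta)$.

The columns obey the same bounds. By Lemma 4,
$$H(Z\mid A',B')\le O(\sqrt\delta)M+o(1)(D(q)+M).\tag{14}$$

**Step 4: Counting bijections.** We have $H(\sigma\mid Z)\ge H(\sigma\mid A',B')-H(Z\mid A',B')$. Also, $\log N'!-H(\sigma\mid Z=z)$ is nonnegative for every value $z$. By (13) and (14), there is a $z$ on which $G$ holds and for which this difference is at most
$$K=\frac{D(q)+O(\sqrt\delta)M+o(1)(D(q)+M)}{1-19\sqrt\delta}.$$
At least $N'!\,e^{-K}$ bijections $\sigma$ occur together with this $z$. Put $k=|N'-N|$.

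If $N'\ge N$, each of them maps one fixed deleted set onto the other. Restricting to the remaining points gives at least $N'!\,e^{-K}/k!\ge N!\,e^{-K}$ distinct bijections. If $N'<N$, extending them in all ways on the new points gives at least $N!\,e^{-K}/\binom Nk$ bijections, and $\log\binom Nk=O(\sqrt\delta)M$.

The value $z$ fixes the two clusterings of $N$ points into pieces, and all these bijections satisfy (12). For these two clusterings,
$$L_{\text{pieces}}\big(\tau-O(\sqrt\delta)M\big)\le K+O(\sqrt\delta)M.$$

Finally, take any outcome with $Z=z$. Its regrouping merges the pieces into margins $A^*,B^*$, each of discrepancy at most $\sqrt\delta M$. Applying Lemmas 2 and 3 to both sides gives
$$L_{A,B}\big(\tau-O(\delta^{1/8})M\big)\le K+O(\sqrt\delta)M.$$
Choosing first $\delta$ and then $\gamma$ small enough proves (8). ∎

The shift in (8) can often be removed. Since $J$ is convex and nonnegative, $J(\tau+\varepsilon N)\le J(\tau)+(\varepsilon/c)J(\tau+cN)$ for $\varepsilon\le c$. Suppose that the largest cluster has size $o(N)$ as $N\to\infty$, and that $J(\tau+cN)=O(J(\tau)+N)$ for some fixed $c>0$. Then Theorem 1 gives
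$$L(\tau)=(1+o(1))J(\tau)+o(N).$$

### Extension to Arbitrary Cluster Sizes

Given $\varepsilon\in(0,1)$, put $\eta=\lceil50/\varepsilon\rceil^{-4}$ and $\omega=20\eta^{1/4}$. Let $\gamma$ be the constant of Theorem 1 for precision $\eta$. A cluster is *giant* if its size exceeds $\gamma N$, and *ordinary* otherwise. Each side has at most $1/\gamma$ giants.

A *row split* specifies the cells $y_{ij}$ between ordinary rows and giant columns, leaving remainders $r_i=a_i-\sum_{j\text{ giant}}y_{ij}\ge0$. Its weight is
$$\prod_{i\text{ ordinary}}\frac{a_i!}{r_i!\prod_{j\text{ giant}}y_{ij}!}.$$
A *column split*, with remainders $c_j$, is defined symmetrically.

A *frame* $F$ consists of a row split, a column split, and a giant-by-giant block, such that every giant has its prescribed size. Its remainders $r$ and $c$ have a common sum $N_F$. By (2), its probability $w(F)$ is the product of the two split weights and
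$$\frac{N_F!\,\prod_{i\text{ giant}}a_i!\,\prod_{j\text{ giant}}b_j!}{N!\,\prod_{i,j\text{ giant}}y_{ij}!}.\tag{15}$$
Given $F$, the rest of the table has law $P_{r,c}$. Write $L_F=L_{r,c}$, and let $\Phi(F)$ be the sum of $\varphi$ over the cells of the frame. Then
$$e^{-L(\tau)}=\sum_Fw(F)\,e^{-L_F(\tau-\Phi(F))},\qquad\sum_Fw(F)=1.\tag{16}$$

There can be exponentially many frames, but Lemma 3 lets us collect them into polynomially many classes. Choose multiples $\bar\varphi(n)$ of $1/N$ with $\varphi\le\bar\varphi\le\varphi+2/N$ and $\bar\varphi(0)=0$. Let $\ell=\lceil\log_2N\rceil+1$ be the number of scales in use. Let $R_s$ now count the ordinary rows of scale $s$, where scales refer to the original sizes $a_i$.

The *signature* of a row split records:

1. its total in each giant column;
2. the sum of $\bar\varphi$ over its cells;
3. for each scale with $R_s>0$ and each $k\in\{0,\dots,1/\eta\}$, the number of rows of that scale with $\lfloor r_i/(\eta s)\rfloor=k$, rounded down to a multiple of $\eta^2R_s$;
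4. for each of the $\ell$ scales, the sum $\sum_{s_i\le s}r_i$, rounded down to a multiple of $\eta N/\ell$.

Column signatures are analogous. A *class* $C$ consists of all frames with the same two signatures and the same giant-by-giant block. Its frames share a value $\bar\Phi_C$ of $\sum\bar\varphi$, and $\Phi(F)\le\bar\Phi_C\le\Phi(F)+2$.

> **Algorithm 1: TailMI**
>
> **Require:** cluster sizes $A,B$, rational threshold $\tau$, precision $\varepsilon$.
>
> **Ensure:** $\hat p$ satisfying (17).
>
> 1. If $N<30/\varepsilon$, answer by enumerating all tables.
> 2. By dynamic programming, find the total weight and one representative of every row signature and every column signature.
> 3. For every nonempty class $C$, compute its probability $w_C$.
> 4. Apply Lemma 1 to the representative remainders of $C$ at the threshold $\tau_C=\tau-\bar\Phi_C-\omega N$. Call the result $\hat J_C$, and put $\Lambda_C=(\hat J_C-\eta N)/(1+\eta)$.
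> 5. Return $\hat p=\sum_Cw_Ce^{-\Lambda_C}$, rounded up within a factor of two and capped at one.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, Algorithm 1 runs in deterministic polynomial time. For all $A,B,\tau$, its output satisfies*
$$(1-\varepsilon)L(\tau-\varepsilon N)-\varepsilon N\;\le\;-\log\hat p\;\le\;L(\tau).\tag{17}$$

*Proof.* Assume $N\ge30/\varepsilon$.

**Runtime.** Items 1 and 2 of a signature take polynomially many values. Item 3 takes a constant number of values per scale, and there are $O(\log N)$ scales. Item 4 is described by a nondecreasing sequence of $\ell$ integers in $[0,\ell/\eta]$, so it takes at most $2^{\ell+\ell/\eta}$ values. The number of signatures is thus polynomial in $N$.

Process the ordinary rows by increasing scale. The state holds the partial sums for items 1 and 2, items 3 and 4 for the finished scales, and the exact histogram of the current scale. Item 1 determines the exact sum of the remainders so far, so item 4 can be recorded at the end of each scale. There are polynomially many states, and each row can be split in at most $(N+1)^{1/\gamma}$ ways. For each state we store one representative and the total weight, an integer with $O(N\log N)$ bits.

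There are at most $(N+1)^{1/\gamma^2}$ giant-by-giant blocks. Whether a block and two splits form a frame depends only on the block and item 1, and so does the factor (15). All $w_C$ can therefore be computed exactly. Lemma 1 covers step 4.

**Frames in one class.** Let $r,r'$ be the remainders of two row splits with the same signature. They have the same sum by item 1.

By item 3, we can permute $r'$ within each scale so that $|r_i-r'_i|\le\eta s$ for all but $(1/\eta+1)\eta^2R_s\le2\eta R_s$ rows of scale $s$. The other rows differ by at most $s$. The first sum in (6) is then at most $(\eta^2+2\eta)\sum_ssR_s\le6\eta N$. By item 4, the second is at most $\eta N$.

We apply Lemma 3 with $M=N$ to rows and to columns, noting that $12(7\eta)^{1/4}\le\omega$. If $L_C$ denotes $L$ for the representative remainders, then for all $F\in C$ and all $x$,
$$L_C(x-\omega N)\le L_F(x),\qquad L_F(x-\omega N)\le L_C(x).\tag{18}$$

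**Accuracy.** All remainders are at most $\gamma N$, so Theorem 1 applies with $M=N$. Lemma 1, (7) and (18) give
$$\Lambda_C\le L_C(\tau_C)\le L_F(\tau-\Phi(F)).$$
By (16), $\hat p\ge e^{-L(\tau)}$.

In the other direction, our parameters satisfy $2\omega N+\eta N+3\le\varepsilon N$. Hence (18), (8) and Lemma 1 give
$$L_F(\tau-\varepsilon N-\Phi(F))\le L_C(\tau_C-1-\eta N)\le(1+\eta)(\hat J_C+1)+\eta N.$$
With $\rho=(1+\eta)^{-2}$, it follows that
$$\Lambda_C\ge\rho\,L_F(\tau-\varepsilon N-\Phi(F))-2\eta N-1.$$
The function $x\mapsto x^\rho$ is concave, so Jensen's inequality and (16) yield
$$\hat p\le2e^{2\eta N+1}\sum_Fw(F)\,e^{-\rho L_F(\tau-\varepsilon N-\Phi(F))}\le2e^{2\eta N+1}e^{-\rho L(\tau-\varepsilon N)}.$$
Since $\rho\ge1-\varepsilon$ and $2\eta N+2\le\varepsilon N$, this proves (17). ∎

Expressed in terms of $I$ rather than $\Phi$, (17) is the guarantee (1).

## Limits of Approximation

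The threshold tolerance in (17) cannot be dropped unless P = NP. Indeed, $L(\sum_j\varphi(b_j))$ is finite exactly when the columns can be packed whole into the rows. Deciding this includes 3-Partition, as in Kovačević, Stanojević, and Šenk (2015).

That argument uses a threshold which no table need attain. We now show that hardness persists at the threshold of an observed table, even with a large tolerance.

**Theorem 3.** *Fix $\alpha\in(0,1)$. Unless P = NP, no polynomial-time algorithm takes two clusterings with table $y$ and returns a number between*
$$L(\tau-N^{1-\alpha})-N^{1-\alpha}\quad\text{and}\quad L(\tau)+N^{1-\alpha},\qquad\text{where }\tau=\Phi(y).$$

*Proof.* An instance of 3-Partition consists of integers $x_1,\dots,x_{3n}\in(T/4,T/2)$ with sum $nT$. Deciding whether they can be divided into $n$ groups of sum $T$ is NP-complete even for unary input (Garey and Johnson 1979). We may assume that $n$ is large, and asymptotic notation in this proof refers to $n\to\infty$.

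**Construction.** Put $W=(nT)^{\lceil3/\alpha\rceil}$. Take $n$ *large* rows of size $a_i=TW$ and $3n$ *large* columns of sizes $b_j=x_jW$. Let $\Phi^*=\sum_j\varphi(b_j)$. For a block $z$ with margins at most these sizes, define its deficit $d(z)=\Phi^*-\Phi(z)\ge0$.

Choose any block $z^0$ with exactly these margins. By (3), $d(z^0)\le nTW\log n$. Add $m=\lfloor d(z^0)/\varphi(2)\rfloor$ clusters of size two that are identical in both clusterings. The number $m$ can be computed exactly, since $e^\varphi$ takes integer values. The resulting instance satisfies
$$\Phi^*-\varphi(2)<\tau\le\Phi^*,\qquad N\le(nT)^3W\le W^{1+\alpha}.$$
In particular, $N\le W^2$ and $N^{1-\alpha}=o(W)$. Put $p_0=(2m)!\prod_{i\le n}a_i!/N!$.

**Probability of a block.** Suppose that $z$ falls short of the large margins by $r_i$ and $c_j$, with $x=\sum_ir_i=\sum_jc_j\le2m$. Merge the pairs on each side into one cluster and apply (2). The large block equals $z$ with probability
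$$p_0\cdot\frac{(2m)!}{(2m-x)!}\cdot\frac{\prod_jb_j!}{\prod_{ij}z_{ij}!\,\prod_ir_i!\,\prod_jc_j!}.\tag{19}$$
For both choices of $\varphi$,
$$d(z)\ge\sum_j\Big(\log\frac{b_j!}{(b_j-c_j)!}+\log\frac{(b_j-c_j)!}{\prod_iz_{ij}!}\Big).\tag{20}$$
This is an equality for $\log n!$. For $n\log n$, it follows from $c\log b\le\varphi(b)-\varphi(b-c)$ and the entropy bound on multinomial coefficients.

Since $b!/(b-c)!\ge(b/e)^c$, (20) gives $d(z)\ge x\log(W/e)$. Thus $(2m)^x\le W^{2x}\le e^{3d(z)}$, and (19) is at most $p_0e^{4d(z)}$.

**Yes-instances.** A block that keeps every large column whole has value $\Phi^*$ and probability $p_0$. Hence $L(\tau)\le-\log p_0$.

**No-instances.** We first show that every block has deficit $d\ge W/2$. Completing a block does not increase its deficit, so assume it has the full margins. Assign each column to a row containing its largest entry. Some row is assigned columns of total size at least $(T+1)W$. So at least $W$ points lie outside the chosen entries of their columns. A multinomial coefficient with total $b$ and largest entry $b'$ is at least $2^{b-b'}$. Now (20) gives $d\ge W\log2$.

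Let $k$ be the number of row pairs that coincide with a column pair. The cells outside the large block contribute at most $\varphi(2)(x+k)$. Since $\varphi(2)<1.4$, $x=o(d)$ and $N^{1-\alpha}=o(d)$, the event $\Phi\ge\tau-N^{1-\alpha}$ requires $k\ge d/2$.

Given the large block, the matching between the points of the pairs is distributed as a random restriction of a uniform bijection on $2m$ points. For $h\le m$, a union bound gives
$$\Pr\{k\ge h\mid z\}\le\frac{\binom mh}{(2m-1)(2m-3)\cdots(2m-2h+1)}\le\frac1{h!},$$
and the probability is zero for $h>m$. There are at most $(N+1)^{3n^2}=e^{o(W)}$ blocks. Therefore
$$P_{A,B}\{\Phi\ge\tau-N^{1-\alpha}\}\le p_0\,e^{o(W)}\sup_{d\ge W/2}\frac{e^{4d}}{\lceil d/2\rceil!}\le p_0e^{-W}.$$

Comparing the returned number with $-\log p_0+W/2$ decides the instance. ∎

Finite values of $L$ are at most $N\log N$. Taking $\varepsilon$ of order $N^{-2\alpha}$ in (17) would therefore meet the requirement of Theorem 3. So no algorithm achieves (17) in time polynomial in both $N$ and $1/\varepsilon$, unless P = NP.

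## Conclusion

We showed that the adjustment for chance can be carried from the mean and variance to the exponential tail in polynomial time, for arbitrary cluster sizes. Without giant clusters, the tail exponent of the mutual information and of Fisher's statistic is given by a single convex program. With giant clusters, a polynomial number of such programs suffices. A fully polynomial scheme is impossible unless P = NP.

Two questions remain open. The first is whether the degree of the polynomial can be made independent of $\varepsilon$ in the presence of giant clusters. The second is whether $\log p$ can be approximated in relative terms in the intermediate range, where $p$ is too small for sampling but larger than $e^{-\varepsilon N}$.
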